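\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[DIV=12]{typearea}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm d}
\newcommand{\w}{\mathsf w}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{A collinearity criterion for Painlev\'e formulas\\
for the KPZ fixed point with polygonal initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
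\maketitle

\begin{abstract}
We determine which polygonal initial profiles of the KPZ fixed point lead to
distribution functions that satisfy an algebraic ordinary differential
equation, as the Tracy--Widom distributions do. A profile is polygonal if its
graph consists of finitely many segments, rays, and points.

If the segments and rays lie on one line, then every fixed-time multipoint
distribution is expressed through an explicit matrix system of Painlev\'e~II
type. This covers the Airy$_1$ and Airy$_{2\to1}$ processes. In all other
cases, at Lebesgue almost every space-time point, the one-point distribution
function satisfies no algebraic differential equation of any order. The same
almost everywhere conclusion holds for every admissible profile with a corner
between two affine pieces, and for almost every fixed Brownian path.

The question is the KPZ fixed point form of the finite-dimensional closure
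problem for tilted Toeplitz minors raised by Petrov. We also prove his
conjecture on rational tilts, for deformations along which the logarithmic
derivative of the symbol is a rational function.
\end{abstract}

\section{Introduction}

Section~\ref{sub:background} describes the closure problem, and
Section~\ref{sub:profiles} introduces the profiles that we classify.
The results are listed in Section~\ref{sub:results} and compared with the
literature in Section~\ref{sub:related}.

\subsection{Background}\label{sub:background}

A \emph{tilted Toeplitz minor} is a determinant
\begin{equation}\label{eq:minor}
D_N^{\xi,\theta}(\varphi)=\det\bigl[(\theta_i\xi_j\varphi)_{i-j}\bigr]_{i,j=1}^N,
\end{equation}
where $(\cdot)_k$ is the $k$-th Fourier coefficient on the unit circle.
Petrov \cite{Pet26} wrote \eqref{eq:minor} as a Fredholm determinant and asked
whether its deformation equations close into a finite-dimensional system. He
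conjectured that they do, and are isomonodromic, when $\varphi'/\varphi$ and the
tilts $\xi_j,\theta_i$ are rational.

In the application to the totally asymmetric simple exclusion process (TASEP)
\cite{BLL26}, the tilts encode the initial configuration, and their degrees grow
with $N$. Closure at each fixed $N$ therefore does not decide what happens in
the scaling limit. On the line, this limit is the KPZ fixed point
$\mathfrak h(t,x)$ of Matetski--Quastel--Remenik \cite{MQR21}. For an initial
profile $f$, put
\[
F_f(t,x,r)\coloneqq\mathbb P_f\bigl(\mathfrak h(t,x)\le r\bigr).
\]
For the narrow wedge and flat profiles, $F_f$ is a rescaled GUE or GOE
Tracy--Widom distribution, given by the Painlev\'e~II equation
\cite{TW94,TW96}. In the limit, the closure problem asks which other profiles
have such a formula.

We call an analytic function $F(r)$ \emph{differentially algebraic} if it
satisfies a nontrivial polynomial equation $Q(r,F,F',\dots,F^{(n)})=0$.
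Equivalently, the field $\mathbb C(F,F',\dots)$ has finite transcendence degree.
This class contains the solutions of all finite systems of rational differential
equations. It is closed under algebraic operations, integration, and
composition. A function outside it thus has no finite expression in terms of
Painlev\'e transcendents or their higher rank analogues.

\subsection{Polygonal profiles}\label{sub:profiles}

A profile $f\colon\mathbb R\to[-\infty,\infty)$ is \emph{admissible} if it is
upper semicontinuous, not identically $-\infty$, and bounded above by
$\beta(1+|y|)$ for some $\beta>0$. An admissible profile is \emph{polygonal} if
there are points $y_1<\dots<y_m$, $m\ge1$, with $h_i\coloneqq f(y_i)$ finite,
such that on each interval
\[
I_k=(y_k,y_{k+1}),\qquad 0\le k\le m,\qquad y_0=-\infty,\quad y_{m+1}=+\infty,
\]
either $f\equiv-\infty$ or $f$ equals an affine function $\ell_k$, of slope
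$a_k$. In the second case we call $I_k$ an \emph{edge}. Jumps and isolated
points are allowed. We say that $f$ is \emph{collinear} if all the $\ell_k$
coincide. Equivalently, the reflections $(y,w)\mapsto(y,2\ell_k(y)-w)$ generate
a finite group.

\subsection{Main results}\label{sub:results}

\paragraph{Standing assumptions.}
Profiles are admissible and nonrandom, and $t>0$. Brownian motions have
generator $\partial^2$. Fredholm determinants are understood as Fredholm series.
Our kernels are $O(e^{-|u|-|v|})$ after a conjugation, so these series converge
by Hadamard's inequality.

\paragraph{(1) The collinearity criterion (Corollary~\ref{cor:criterion}).}
For a polygonal profile $f$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is collinear.
\item[(b)] For all $t$, $n$, $x_1<\dots<x_n$, and $r_1,\dots,r_n$, the function
\begin{equation}\label{eq:multi}
F(r)=\mathbb P_f\bigl(\mathfrak h(t,x_p)\le r_p+r,\ 1\le p\le n\bigr)
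\end{equation}
is differentially algebraic.
\item[(c)] The function $r\mapsto F_f(t,x,r)$ is differentially algebraic for a
set of $(t,x)$ of positive Lebesgue measure.
\end{enumerate}
The main implication is (c)$\Rightarrow$(a), proved in Theorem~\ref{thm:no}.
It applies, for example, to the wedge and soft shock profiles $f(y)=a|y|$,
$a\ne0$, and to a single step. Among polygonal profiles that are continuous on a
closed interval and equal to $-\infty$ elsewhere, only four shapes satisfy (c):
a point, a segment, a ray, and a line.

\paragraph{(2) The Painlev\'e system for collinear profiles
(Theorem~\ref{thm:yes}).}
By the symmetries of $\mathfrak h$, we may take $t=1$ and $\ell_k\equiv0$. Then
\eqref{eq:multi} satisfies
\[
(\log F)''=-\tfrac14\tr U^2-\tfrac12\sum_{p=1}^nU'_{p\bar p},
\qquad
U'=[E,V]+2[U,X],\qquad V'=[U,V]-E.
\]
Here $U(r),V(r)$ are matrices of size $2n+4m$ built from an explicit resolvent,
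$E$ and $X$ are constant diagonal matrices, and $p\mapsto\bar p$ is an
involution of the indices.

\paragraph{(3) Profiles that are not polygonal (Theorem~\ref{thm:general}).}
Statement (c) fails for every profile that is continuous at some point and
affine on both sides near it, with different slopes. The rest of the profile is
arbitrary. It also fails for almost every two-sided Brownian path, regarded as a
fixed profile.

\paragraph{(4) Rational tilts (Theorem~\ref{thm:toeplitz}).}
Let the tilts be rational, and let the derivatives of $\log\varphi$ in $z$ and
in the deformation parameters be rational in $z$. Then \eqref{eq:minor}, where
nonzero, is an isomonodromic tau function up to an explicit factor. For
polynomial tilts of degree at most $d$, $d\ge1$, the linear system has size
$2d+2$ for every $N$.

\medskip
The proof of (c)$\Rightarrow$(a) has two steps. By the reflection principle, the
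kernel of $F_f$ splits into terms attached to the vertices and the edges. We
first show that a differential equation for $F_f$ survives when these terms are
given new coefficients. This lets us discard everything except the Airy--Hankel
operators of two edges. We then show that repeated reflections between the two
edges produce infinitely many independent copies of $SL_2$ in the differential
Galois groups of the traces. An equation of finite order allows only finitely
many.

\subsection{Related work}\label{sub:related}

\paragraph{(i) Differential equations in the KPZ class.}
Equations for the Airy$_2$ process were found by Tracy--Widom \cite{TW03} and
Adler--van Moerbeke \cite{AvM05}, and its isomonodromic structure by
Bertola--Cafasso \cite{BC12b}. Quastel--Remenik \cite{QR22} proved that
$\partial_r^2\log F_f$ solves the KP equation for every $f$; see
\cite{BPS23,Rod26,QRo26} for later developments. They asked for analogues of
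Painlev\'e~II for other self-similar profiles, and obtained partial differential
equations for the half-flat profile and for the Airy$_1$ process
\cite[Section~1.3 and Example~1.10]{QR22}. Result (2) gives ordinary ones.

The proof of (2) uses the commutator method of \cite{TW03} and a doubling close
to that of \cite{BC12a}. What is new in (2) is the treatment of edges. Without
edges it is a direct extension of \cite{TW03,BC12b}.

Fredholm formulas for wedges and soft shocks appear in \cite{QR19,FN15,QRa20},
and a different kernel for piecewise linear profiles appears in \cite{New26}.
We know of no earlier result that excludes an ordinary differential equation for
a distribution of the KPZ fixed point.

\paragraph{(ii) Differential transcendence.}
Separating a differential relation by exponential scales goes back to Ostrowski
\cite{Ost20}. Our Lemma~\ref{lem:separation} is a concrete version of the action
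of Ramis's exponential torus, see \cite{vdPS03}, and Lemma~\ref{lem:hurwitz} is
an argument of Hurwitz \cite{Hur89}. The two-edge determinant is analyzed with
the noncommutative Painlev\'e~II equation of Retakh--Rubtsov, in the form given
in \cite{BC12a}, and with a theorem of Kolchin \cite{Kol68}. The finite group
criterion resembles the one for walks in the quarter plane \cite{BMM10}, but we
use no results from that theory.

\paragraph{(iii) Moment determinants.}
For result (4), we rewrite \eqref{eq:minor} as a bordered moment determinant.
The rest follows known lines: the Riemann--Hilbert problem for multiple
orthogonal polynomials of mixed type \cite{DK07}, and Bertola's identification
of moment determinants with tau functions \cite{Ber09}.

\section{Abstract Lax pair for Airy and heat kernels}\label{sec:lax}

Put $\mathsf A_X(z)\coloneqq e^{2X^3/3+Xz}\Ai(z+X^2)$. The kernel $S_{t,x}$ of
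$\exp(t\partial^3/3+x\partial^2)$ is
\[
S_{t,x}(u,v)=S_{-t,x}(v,u)=t^{-1/3}\mathsf A_{t^{-2/3}x}\bigl(t^{-1/3}(v-u)\bigr),
\qquad t>0,
\]
and $S_{0,x}(u,v)=(4\pi x)^{-1/2}e^{-(u-v)^2/4x}$ for $x>0$. As a function of
$z=u-v$, it satisfies
\begin{equation}\label{eq:S}
\partial_xS=\partial_z^2S,\qquad (t\partial_z^2+2x\partial_z+z)S=0.
\end{equation}
If $X$ and $\operatorname{Im}z$ are bounded, then for every sufficiently large
$\mu$,
\begin{equation}\label{eq:Abound}
\mathsf A_X(z)=O(e^{-\mu\Re z}),\qquad -\infty<\Re z<\infty,
\end{equation}
and the same holds for all derivatives.

\begin{definition}
A \emph{network} is a finite set of nodes $\alpha$, with data
$(t_\alpha,x_\alpha,h_\alpha,\epsilon_\alpha)$, and a constant matrix $C$. We
require $t_\alpha\in\{0,\pm1\}$ and $\epsilon_\alpha\in\{\pm1\}$, with
$\epsilon_\alpha=t_\alpha$ if $t_\alpha\ne0$, and
$h_\alpha=\mathrm{const}+t_\alpha r$. Each pair with $C_{\alpha\beta}\ne0$ must
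be of one of three types:
\[
\text{(I) } t_\alpha\ne0,\ \epsilon_\beta=-\epsilon_\alpha;\qquad
\text{(II) } t_\alpha=0,\ t_\beta\ne0;\qquad
\text{(III) } t_\alpha=t_\beta,\ x_\alpha<x_\beta.
\]
The kernel of the network, on the half-lines
$\mathbb R_\alpha=\epsilon_\alpha[0,\infty)$, is
\[
\mathcal H_{\alpha\beta}(u,v)=C_{\alpha\beta}\,
S_{t_\beta-t_\alpha,\,x_\beta-x_\alpha}(u+h_\alpha,v+h_\beta),
\qquad u\in\mathbb R_\alpha,\quad v\in\mathbb R_\beta.
\]
\end{definition}

Pairs of types II and III form no directed cycle. We can therefore choose large
numbers $\mu_\alpha$ with $\mu_\alpha\ge\mu_\beta+2$ for all such pairs. By
\eqref{eq:Abound}, the kernel and all its derivatives satisfy
\begin{equation}\label{eq:weights}
\mathcal H_{\alpha\beta}(u,v)=O\bigl(e^{(\mu_\alpha-1)|u|-(\mu_\beta+1)|v|}\bigr),
\end{equation}
locally uniformly in $r\in\mathbb C$. Indeed, kernels of type I decay
superexponentially in $|u|+|v|$, and the others are $O(e^{\mu(|u|-|v|)})$ for
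all large $\mu$.

We let $\mathcal H$ act on continuous functions with
$g_\alpha(u)=O(e^{\mu_\alpha|u|})$. As $r\to+\infty$, the blocks of types I and
II tend to zero, and those of type III form a fixed nilpotent operator. Hence
$I-\mathcal H$ is invertible for large $r$. The resolvent
$\mathcal R=(I-\mathcal H)^{-1}\mathcal H$ is then meromorphic in $r$, and its
kernel obeys the same bounds \eqref{eq:weights}.

Let $E,X,H,J$ be the diagonal matrices with entries
$t_\alpha,x_\alpha,h_\alpha,\epsilon_\alpha$, and put
\[
P(\lambda)=\tfrac13\lambda^3E+\lambda^2X-\lambda H,\qquad
Y(\lambda)=I+\int\mathcal R(0,v)e^{\lambda v}\,dv,\qquad |\Re\lambda|<1.
\]
Integration by parts gives an expansion
$Y\sim I+Y_1\lambda^{-1}+Y_2\lambda^{-2}+\cdots$ as $\lambda\to i\infty$, which
can be differentiated termwise. Its first coefficient is
\begin{equation}\label{eq:Y1}
Y_1=-\mathcal R(0,0)J.
\end{equation}
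Let $U=[Y_1,E]$, and let $V$ be the constant term in the expansion of
$Y(\partial_\lambda P)Y^{-1}$. We write $(\cdot)_+$ for the polynomial part in
$\lambda$, and a prime for $\partial_r$.

\begin{proposition}\label{prop:lax}
Let $\dd$ be the differential in the parameters $x_\alpha,h_\alpha$. The matrix
$\Psi=Ye^{-P}$ satisfies
\begin{equation}\label{eq:lax}
\partial_\lambda\Psi=-\bigl(\lambda^2E+\lambda(U+2X)+V\bigr)\Psi,\qquad
\dd\Psi=-(Y\,\dd P\,Y^{-1})_+\Psi.
\end{equation}
Consequently,
\begin{equation}\label{eq:system}
U'=[E,V]+2[U,X],\qquad V'=[U,V]-E,\qquad Y_1'=[E,Y_2]+UY_1.
\end{equation}
\end{proposition}

\begin{proof}
Let $e(u)=e^{\lambda u-P(\lambda)}$ and $\Phi=(I-\mathcal H)^{-1}e$, so that
$\Psi=\Phi(0)$. Consider the operators
\[
\mathcal D_1=\partial_u,\qquad
\mathcal D_2=u+H-E\partial_u^2-2X\partial_u,\qquad
\mathcal D_3=\dd+(\dd X)\partial_u^2-(\dd H)\partial_u.
\]
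They send $e$ to $\lambda e$, $\partial_\lambda e$, and $0$. By \eqref{eq:S} and
integration by parts, each commutes with $\mathcal H$ up to boundary terms at
$v=0$. Applying them to $\Phi=e+\mathcal H\Phi$ gives
\[
\mathcal D_j\Phi=(I-\mathcal H)^{-1}\mathcal D_je
+\rho_{j0}(u)\Phi(0)+\rho_{j1}(u)\partial_u\Phi(0).
\]
Here the $\rho_{jk}$ are smooth matrices independent of $\lambda$, and
$\rho_{11}=0$. The case $j=1$ shows that every $u$-derivative of $\Phi$ at $0$
is a polynomial in $\lambda$ times $\Psi$. The cases $j=2,3$ at $u=0$ then show
that $(\partial_\lambda\Psi)\Psi^{-1}$ and $(\dd\Psi)\Psi^{-1}$ are polynomials.
The expansion of $Y$ identifies them, which proves \eqref{eq:lax}.

In particular, $\Psi'=(\lambda E+U)\Psi$. Compatibility with the equation in
$\lambda$ reads
\[
\lambda U'+V'=-E+[\lambda E+U,\,2\lambda X+V],
\]
which gives the first two equations in \eqref{eq:system}. The third is the
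coefficient of $\lambda^{-1}$ in $Y'=(\lambda E+U)Y-\lambda YE$.
\end{proof}

\section{Specialization to polygonal profiles}

\subsection{The kernel of the KPZ fixed point}

We use the following formula from \cite{MQR21}; see also
\cite[Section~3.1]{QR22}. For $x_1<\dots<x_n$, put
\[
\phi(y,w)=S_{t,y-x_p}(w,u),\qquad \tilde\phi(y,w)=S_{t,x_q-y}(w,v).
\]
These functions solve the forward and the backward heat equation in $(y,w)$.
Define
\[
\phi^{\rm hit}(y,w)=\mathbb E_w\bigl[\phi(y-\tau,B_\tau);\ \tau<\infty\bigr],
\qquad \tau=\inf\{\sigma\ge0\colon B_\sigma\le f(y-\sigma)\},
\]
where $B$ is a Brownian motion started at $w$. Define $\tilde\phi^{\rm hit}$ in
the same way, with $y+\tau$ and $y+\sigma$. For any $y_*$, the probability
$\mathbb P_f(\mathfrak h(t,x_p)\le r_p,\ p\le n)$ is the Fredholm determinant
$\det(I-K^{\rm ext})$ on $\bigoplus_pL^2(r_p,\infty)$, where
$K^{\rm ext}_{pq}=-\mathbf 1_{p<q}S_{0,x_q-x_p}+K$ and
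\begin{equation}\label{eq:MQR}
K(u,v)=\int_{\mathbb R}\Bigl[\phi\tilde\phi-(\phi-\phi^{\rm hit})
(\tilde\phi-\tilde\phi^{\rm hit})\Bigr](y_*,w)\,dw.
\end{equation}
We also use translation and affine invariance, monotonicity in $f$, and
$1{:}2{:}3$ scaling \cite[Theorem~4.5]{MQR21}. For one point, the scaling reads
\begin{equation}\label{eq:scaling}
F_f(t,x,r)=F_{f_s}(s^3t,s^2x,sr),\qquad f_s(y)\coloneqq sf(y/s^2).
\end{equation}

\subsection{Vertex and edge terms}

Let $f$ be polygonal. For an edge $I_k$, define the reflections
\[
R_kg(y,w)=e^{-a_k(w-\ell_k(y))}g\bigl(y,2\ell_k(y)-w\bigr),\qquad
\tilde R_kg(y,w)=e^{a_k(w-\ell_k(y))}g\bigl(y,2\ell_k(y)-w\bigr).
\]
They preserve the forward and the backward heat equation, respectively. At fixed
$y$, they are transposes of each other for
$\langle g,\tilde g\rangle=\int g\tilde g\,dw$. If $f=-\infty$ on $I_k$, put
$R_k=\tilde R_k=0$.

The pairing $M_k\coloneqq\langle R_k\phi,\tilde\phi\rangle$ does not depend on
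$y$. For an edge, with $t=1$ and $x_p=x_q=x$, evaluating it at $y=x$ by the
contour integral for $\Ai$ gives
\begin{equation}\label{eq:mirror}
M_k(u,v)=2^{-1/3}e^{a_k(u-v)/2}
\Ai\bigl(2^{-1/3}(u+v-2\ell_k(x)-a_k^2/2)\bigr).
\end{equation}
If $\ell_k\equiv0$, then $M_k(u,v)=S_{-2t,x_q-x_p}(u,-v)$ for all $t,x_p,x_q$.

Let $\chi_i=\mathbf 1_{w>h_i}$ and $\bar\chi_i=1-\chi_i$. At $y=y_i$, put
\[
\psi_i=\bar\chi_i\phi+\chi_iR_{i-1}\phi,\qquad
\tilde\psi_i=\bar\chi_i\tilde\phi+\chi_i\tilde R_i\tilde\phi.
\]
Finally, let $T_i=(I-R_i)S_{0,y_{i+1}-y_i}$, which maps functions at $y_i$ to
functions at $y_{i+1}$, and let
$Q_{ji}=T_{j-1}\chi_{j-1}\cdots\chi_{i+1}T_i$ for $i<j$.

\begin{lemma}\label{lem:kernel}
For $y_*=y_m$, the kernel \eqref{eq:MQR} equals
\begin{align}
K&=M_m+\langle\psi_m,(I-\tilde R_m)\tilde\phi\rangle
+\sum_{i<m}\langle Q_{mi}\psi_i,\chi_m(I-\tilde R_m)\tilde\phi\rangle
\label{eq:K1}\\
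&=M_m+\sum_{1\le i\le j\le m}K_{ij},\label{eq:K2}
\end{align}
where $K_{ii}=\langle\psi_i,(I-\tilde R_i)\tilde\phi\rangle$ and
$K_{ij}=-\langle Q_{ji}\psi_i,\tilde\psi_j\rangle$ for $i<j$.
\end{lemma}

\begin{proof}
The functions $\psi_i$ decay superexponentially in $|w|$, and the $T_i$ preserve
this property. Since $\phi$ and $\tilde\phi$ grow at most exponentially, all
pairings converge.

Let $g_i=(\phi-\phi^{\rm hit})(y_i,\cdot)$. If $I_0$ is an edge, then $R_0\phi$
agrees with $\phi$ on it, is bounded above it, and tends to zero there uniformly
as $y\to-\infty$. By optional stopping, $\phi^{\rm hit}=R_0\phi$ above this
edge. So in all cases $g_1=\chi_1(I-R_0)\phi=\phi-\psi_1$. In the same way,
$\tilde\phi-\tilde\phi^{\rm hit}=\chi_m(I-\tilde R_m)\tilde\phi$ at $y_m$.

By the Markov property, $\phi-\phi^{\rm hit}$ evolves by the heat flow killed on
the hypograph of $f$. The reflection principle thus gives
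$g_{i+1}=\chi_{i+1}T_ig_i$. Since $\chi_{i+1}T_i\phi=\phi-\psi_{i+1}$, we obtain
\[
g_m=\phi-\psi_m-\sum_{i<m}\chi_mQ_{mi}\psi_i.
\]
Substituting this into \eqref{eq:MQR}, and using that $\phi-\psi_m$ vanishes for
$w\le h_m$, yields \eqref{eq:K1}. For \eqref{eq:K2}, apply successively, for
$j=m,m-1,\dots,i+1$, the identities
\[
\chi_j(I-\tilde R_j)\tilde\phi=\tilde\phi-\tilde\psi_j,\qquad
T_{j-1}^\top\tilde\phi=(I-\tilde R_{j-1})\tilde\phi.\qedhere
\]
\end{proof}

\subsection{Collinear profiles}

Let $f$ be collinear. By affine invariance and scaling, we may assume that
$\ell_k\equiv0$ and $t=1$. Put $\kappa_k=1$ if $I_k$ is an edge, and
$\kappa_k=0$ otherwise. Take the network with the $2n+4m$ nodes
\[
p\colon(1,x_p,r_p+r,+1),\qquad i^\pm\colon(0,y_i,h_i,\pm1),\qquad
\bar\alpha\colon(-t_\alpha,x_\alpha,-h_\alpha,-\epsilon_\alpha),
\]
where $1\le p\le n$, $1\le i\le m$, and $\alpha$ runs over the nodes $p$ and
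$i^\pm$. The matrix $C$ satisfies $C_{\bar\alpha\bar\beta}=C_{\alpha\beta}$, and
its nonzero entries in the unbarred rows are
\begin{gather*}
C_{pq}=-\mathbf 1_{p<q},\qquad C_{p\bar q}=\kappa_m,\qquad
C_{p,i^-}=1,\qquad C_{p,\overline{i^+}}=\kappa_{i-1},\\
C_{i^\pm,(i+1)^+}=1,\qquad C_{i^\pm,\overline{(i+1)^+}}=-\kappa_i,\qquad
C_{m^\pm,q}=1,\qquad C_{m^\pm,\bar q}=-\kappa_m.
\end{gather*}

\begin{theorem}\label{thm:yes}
For a collinear polygonal profile, the function \eqref{eq:multi} is entire and
differentially algebraic. In the normalization above, with $Y_1$ and $U$ from
Proposition~\ref{prop:lax},
\begin{equation}\label{eq:logF}
2(\log F)'=-\tr(EY_1)-\sum_{p=1}^nU_{p\bar p},\qquad
(\log F)''=-\tfrac14\tr U^2-\tfrac12\sum_{p=1}^nU'_{p\bar p}.
\end{equation}
\end{theorem}

\begin{proof}
The operator $\mathcal H$ preserves the functions with
$g_{\bar\alpha}(u)=g_\alpha(-u)$. On them it acts by the kernel
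$\mathcal G_{\alpha\beta}(u,v)=\mathcal H_{\alpha\beta}(u,v)
+\mathcal H_{\alpha\bar\beta}(u,-v)$, indexed by the unbarred nodes. Its
resolvent is obtained from $\mathcal R$ by the same rule.

The block of $\mathcal G$ on the nodes $i^\pm$ is nilpotent. Eliminating it adds
to $\mathcal G_{pq}$ the sum over the paths
$p\to i^\pm\to(i+1)^+\to\dots\to m^+\to q$. By \eqref{eq:K1}, the result is
$K^{\rm ext}_{pq}(u+r_p+r,v+r_q+r)$. This kernel inherits \eqref{eq:weights}, so
$F$ is entire. The standard formula for the derivative of a Fredholm determinant
in the endpoints gives
\[
(\log F)'=\sum_p\bigl(\mathcal R_{pp}+\mathcal R_{p\bar p}\bigr)(0,0).
\]
By \eqref{eq:Y1} and symmetry, $\tr(EY_1)=-2\sum_p\mathcal R_{pp}(0,0)$ and
$U_{p\bar p}=-2\mathcal R_{p\bar p}(0,0)$. This proves the first formula in
\eqref{eq:logF}. The second follows from
$\tr(EY_1')=\tr(EUY_1)=\frac12\tr U^2$.

By \eqref{eq:system}, all derivatives of $(\log F)''$ are polynomials in the
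finitely many entries of $U$ and $V$. Hence $F$ is differentially algebraic.
\end{proof}

\begin{remark}
The term $-\tr(EY_1)$ is the logarithmic $r$-derivative of the Jimbo--Miwa--Ueno
tau function \cite{JMU81} of \eqref{eq:lax}. For $f\equiv0$ the function
$\psi_1$ is even, so the nodes $i^\pm$ can be dropped, and the Airy$_1$ process
is described by matrices of size $2n$. For $n=1$ we get
$U_{p\bar p}=-2^{2/3}q(2^{2/3}r)$, with $q\sim\Ai$ the Hastings--McLeod
solution, and \eqref{eq:logF} is the GOE formula of \cite{TW96}. A single ray
gives the Airy$_{2\to1}$ process of \cite{BFS08}.
\end{remark}

\section{Absence of closure}\label{sec:no}

\begin{theorem}\label{thm:no}
Let $f$ be polygonal and not collinear. For Lebesgue almost every $(t,x)$, the
function $r\mapsto F_f(t,x,r)$ is not differentially algebraic.
\end{theorem}

Let $\mathcal W_D[F]$ be the Wronskian, in $r$, of all monomials of degree at
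most $D$ in $F,F',\dots,F^{(D)}$. It is a nonzero differential polynomial with
constant coefficients. An analytic function $F$ is differentially algebraic if
and only if $\mathcal W_D[F]\equiv0$ for some $D$. For each $D$, this condition
is invariant under affine changes of $r$.

\subsection{Exponential rates at small times}

From now on $n=1$. We apply Lemma~\ref{lem:kernel} to the profile $f_s$, at time
$1$ and position $s^2x$, and evaluate all kernels at $(r+u,r+v)$ with
$u,v\ge0$. We keep the names $K,K_{ij},M_k$ for the resulting kernels on
$L^2(0,\infty)$. By \eqref{eq:scaling},
\begin{equation}\label{eq:rescaled}
\det(I-K)=F_f(s^{-3},x,r/s).
\end{equation}
Let $\Omega=\{(s,x,r)\in\mathbb C^3\colon s\ne0,\ |\arg s|<\pi/4\}$.

\begin{definition}
A kernel $L(u,v)$ depending on $(s,x,r)$ is \emph{regular} if it is holomorphic
on $\Omega$, continuous in $(u,v)$, and $O(e^{-u-v})$ locally uniformly on
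$\Omega$. Let $\mathcal J\subset\mathbb R$ be an open interval, and let
$\mathcal E(\rho,x)$ be a positive real-analytic function on
$(0,\infty)\times\mathcal J$. A regular kernel has \emph{rate} $\mathcal E$ on
$\mathcal J$ if, for each such $(\rho,x)$, there is a constant $C$ with
\[
|L(u,v)|\le\exp\bigl(-\mathcal E(\rho,x)\Re s^6+C|s|^3-u-v\bigr)
\]
whenever $|\arg s|\le\pi/10$, $|s|\ge C$, and $|r-\rho s^4|\le1$.
\end{definition}

For real $\xi$ and $\rho>0$, define the positive functions
\[
e(\xi)=\tfrac23(\rho+\xi^2)^{3/2}+\tfrac23\xi^3+\rho\xi,\qquad
\nu(\xi)=(\rho+\xi^2)^{1/2}+\xi,
\]
and put $\xi_i=x-y_i$ and $\mathcal E_{ij}=e(\xi_i)+e(-\xi_j)$.

\begin{lemma}\label{lem:rates}
The kernels $M_k$ and $K_{ij}$ extend to regular kernels. On $\mathbb R$, the
kernel $M_k$ has rate $\frac43\rho^{3/2}$, and $K_{ij}$ has rate
$\mathcal E_{ij}$ for $i<j$. The kernel $K_{ii}$ has rate $\mathcal E_{ii}$ on
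$(y_i,\infty)$, and $K_{ii}-M_{i-1}+M_i$ has rate $\mathcal E_{ii}$ on
$(-\infty,y_i)$.
\end{lemma}

\begin{proof}
In each integral at the $i$-th vertex, substitute $w=sh_i+\omega$, so that
$\omega$ runs over a fixed real half-line. Then
\[
\phi=\mathsf A_{-s^2\xi_i}(r+u-sh_i-\omega),\qquad
\tilde\phi=\mathsf A_{s^2\xi_i}(r+v-sh_i-\omega).
\]
A reflection replaces $\omega$ by $-\omega+O(s)$ and multiplies by
$e^{O(1+|\omega/s|)}$. The heat kernels have times $s^2(y_{i+1}-y_i)$, whose real
parts are positive on $\Omega$. All integrands are holomorphic on $\Omega$. In
every term of $K_{ii}$ and in $\psi_i$, $\tilde\psi_j$, an Airy factor decays
superexponentially in $|\omega|$. Regularity follows from \eqref{eq:Abound} and
\eqref{eq:mirror}.

For the rates, we use $|\Ai(z)|\le C\exp(-\frac23\Re z^{3/2})$, valid for all
$z$ with the principal branch. Since $\Re z^{-1/2}\ge0$, the function
$\Re z^{3/2}$ is convex on horizontal lines. Hence
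\[
|\Ai(z+\omega)|\le C\exp\bigl(-\tfrac23\Re z^{3/2}-\omega\Re z^{1/2}\bigr),
\qquad\omega\in\mathbb R.
\]
With \eqref{eq:mirror}, this gives the rate of $M_k$. Taking
$z=s^4(\rho+\xi^2)+\zeta$ with $\zeta=O(s)$, we also get
\begin{equation}\label{eq:key}
\bigl|\mathsf A_{-s^2\xi}(\rho s^4+\zeta+\omega)\bigr|
\le\exp\bigl(-e(\xi)\Re s^6+C|s|^3-\nu(\xi)\,\omega\Re s^2+|\omega|\bigr)
\end{equation}
for all real $\omega$ and all large $s$ with $|\arg s|\le\pi/10$. In this sector
$\Re s^2\ge|s|^2/2$.

By \eqref{eq:key},
\[
|\psi_i|\le\exp\bigl(-e(\xi_i)\Re s^6+C|s|^3-c|s|^2(u+|\omega|)\bigr),
\]
and $\tilde\psi_j$ satisfies the same bound with $e(-\xi_j)$ and $v$. The kernel
of each $T_i$ is at most
$C|s|^{-1}\exp(-c(|\omega|-|\omega'|)^2/|s|^2+C|\omega/s|)$. So the kernel of
$Q_{ji}$ is at most $C\exp(C(|\omega|+|\omega'|)/|s|)$. This gives the rate of
$K_{ij}$ for $i<j$.

Finally,
\[
K_{ii}=\langle\bar\chi_i\phi,\tilde\phi\rangle
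-\langle\chi_iR_{i-1}\phi,\tilde R_i\tilde\phi\rangle
+\langle\chi_iR_{i-1}\phi,\tilde\phi\rangle
-\langle\bar\chi_i\phi,\tilde R_i\tilde\phi\rangle.
\]
Apply \eqref{eq:key} to both factors of each integrand. The coefficient of
$-|\omega|\Re s^2$ is $\nu(\xi_i)+\nu(-\xi_i)>0$ in the first two terms, and
$\nu(\xi_i)-\nu(-\xi_i)=2\xi_i$ in the last two. This proves the claim for
$x>y_i$. Subtracting $M_{i-1}-M_i$ replaces the last two integrals, up to sign,
by integrals over the complementary half-lines. There the coefficient is
$-2\xi_i$, which is positive for $x<y_i$.
\end{proof}

\subsection{Removing the vertices}

Fix a differential polynomial $\mathcal W$ with constant coefficients. We say
that a regular kernel $L$ \emph{solves} $\mathcal W$ if
$\mathcal W[\det(I-L)]\equiv0$ on $\Omega$.

\begin{lemma}\label{lem:separation}
Let $L_1,\dots,L_N$ have rates $\mathcal E_1,\dots,\mathcal E_N$ on
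$\mathcal J$, and suppose that $\sum L_\alpha$ solves $\mathcal W$. Let
$c\in\mathbb C^N$ be such that, for $\mathbf n\in\mathbb Z_{\ge0}^N$, the
monomial $c^{\mathbf n}$ depends only on the function
$\mathbf n\cdot\mathcal E=\sum n_\alpha\mathcal E_\alpha$. Then
$\sum c_\alpha L_\alpha$ solves $\mathcal W$.
\end{lemma}

\begin{proof}
Expand the entire function
\[
\mathcal W\Bigl[\det\Bigl(I-\sum z_\alpha L_\alpha\Bigr)\Bigr]
=\sum_{\mathbf n}z^{\mathbf n}G_{\mathbf n}(s,x,r).
\]
The $G_{\mathbf n}$ are holomorphic on $\Omega$. Fix $(\rho,x)$ and put
$r=\rho s^4$. By Hadamard's inequality and Cauchy's estimate in $r$, the left
side is bounded by a constant on the polydisc
$|z_\alpha|\le\exp(\mathcal E_\alpha\Re s^6-C|s|^3)$. Therefore
\begin{equation}\label{eq:Gn}
|G_{\mathbf n}(s,x,\rho s^4)|\le
C\exp\bigl(-\mathbf n\cdot\mathcal E\,\Re s^6+C|\mathbf n|\,|s|^3\bigr)
\end{equation}
for large $s$ with $|\arg s|\le\pi/10$, with $C$ independent of $\mathbf n$.

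For a function $\mathcal F$ of the form $\mathbf n\cdot\mathcal E$, let
$G_{\mathcal F}$ be the sum of the $G_{\mathbf n}$ with
$\mathbf n\cdot\mathcal E\equiv\mathcal F$. This sum is finite, since the rates
are positive. It suffices to prove that every $G_{\mathcal F}$ vanishes.

Choose $(\rho,x)$ at which distinct functions $\mathcal F$ take distinct values.
By analyticity, this excludes only a null set. The values form a discrete subset
of $[0,\infty)$. Suppose that some $G_{\mathcal F}(s,x,\rho s^4)$ is not
identically zero in $s$, and take the one with the smallest value of
$\mathcal F$. Put
\[
g(s)=e^{\mathcal Fs^6}G_{\mathcal F}(s,x,\rho s^4).
\]
By \eqref{eq:Gn}, $|g|\le e^{C|s|^3}$ in the sector. Since
$\sum_{\mathbf n}G_{\mathbf n}=0$, the same estimate gives
$g(s)=O(e^{-\delta s^6})$ for real $s\to\infty$, with some $\delta>0$.

In the variable $\eta=s^5$, and for large $C'$, the function
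$g\,e^{-C'\eta^{3/5}}$ is thus bounded and holomorphic in a half-plane
$\Re\eta\ge\eta_0$. It decays faster than every exponential on the real axis. By
the Phragm\'en--Lindel\"of theorem it vanishes, a contradiction.

Hence $G_{\mathcal F}(s,x,\rho s^4)=0$ for all $s>0$ and almost all $(\rho,x)$.
It follows that $G_{\mathcal F}\equiv0$ on $\Omega$.
\end{proof}

\begin{proposition}\label{prop:extract}
If $K$ solves $\mathcal W$, then so does $\sum_{k=0}^m\gamma_kM_k$, for all
$\gamma_0,\dots,\gamma_m\in\mathbb C$.
\end{proposition}

\begin{proof}
The functions $\rho^{3/2}$ and $(\rho+\xi_i^2)^{3/2}$, $1\le i\le m$, branch
along different curves. They are therefore linearly independent modulo
polynomials in $(\rho,x)$. Consequently, a sum of rates from
Lemma~\ref{lem:rates} determines how often $\frac43\rho^{3/2}$ occurs in it, and
how often each $i$ occurs as an index of the $\mathcal E_{ij}$.

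Apply Lemma~\ref{lem:separation} to \eqref{eq:K2} on $\mathcal J=(y_m,\infty)$.
For all complex $\sigma_1,\dots,\sigma_{m+1}$, the kernel
\[
K^\sigma=\sigma_{m+1}^2M_m+\sum_{i\le j}\sigma_i\sigma_jK_{ij}
\]
solves $\mathcal W$, and it does so on all of $\Omega$. With $\sigma_0=0$,
regroup it as
\[
K^\sigma=\sum_{k=0}^m(\sigma_{k+1}^2-\sigma_k^2)M_k
+\sum_i\sigma_i^2(K_{ii}-M_{i-1}+M_i)+\sum_{i<j}\sigma_i\sigma_jK_{ij}.
\]
On $\mathcal J=(-\infty,y_1)$, the first sum has rate $\frac43\rho^{3/2}$, and
the other terms have rates $\mathcal E_{ij}$. Apply Lemma~\ref{lem:separation}
again, with coefficient $1$ for the first sum and $0$ for all other terms. The
differences $\sigma_{k+1}^2-\sigma_k^2$ are arbitrary, so this completes the
proof.
\end{proof}

\subsection{Two parallel edges}

Fix a real $\Delta\ne0$, and consider on $L^2(0,\infty)$ the kernels
\[
\mathsf H_j(u,v)=2^{-1/3}\Ai\bigl(2^{-1/3}(u+v+2r+2j\Delta)\bigr),\qquad j=0,1.
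\]

\begin{proposition}\label{prop:two}
No nonzero differential polynomial with constant coefficients annihilates
$\det(I-\gamma(\mathsf H_0+\mathsf H_1))$ for all $\gamma\in\mathbb C$.
\end{proposition}

The proof uses three lemmas. For a word $\w=k_1\dots k_n$ in the letters $0,1$,
put $q_\w(r)=(\mathsf H_{k_1}\cdots\mathsf H_{k_n})(0,0)$. Then
\begin{equation}\label{eq:tau}
\partial_r\log\det\bigl(I-\gamma(\mathsf H_0+\mathsf H_1)\bigr)
=\sum_{n\ge1}\gamma^n\tau_n,\qquad\tau_n=\sum_{|\w|=n}q_\w.
\end{equation}
The \emph{index} of a word of odd length is $\iota(\w)=k_1-k_2+\dots+k_n$. For
$j\in\mathbb Z$, let
\[
\mathcal L_j=\partial_r^2-4(r+j\Delta).
\]
The first equation below is the noncommutative Painlev\'e~II equation of
\cite{BC12a} for a nilpotent matrix.

\begin{lemma}\label{lem:words}
We have
\[
\mathcal L_{\iota(\w)}q_\w=8\sum_{\w=\mathsf a\mathsf b\mathsf c}
q_{\mathsf a}q_{\mathsf b}q_{\mathsf c}\quad(|\w|\text{ odd}),\qquad
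q_\w'=-2\sum_{\w=\mathsf a\mathsf b}q_{\mathsf a}q_{\mathsf b}
\quad(|\w|\text{ even}),
\]
where the sums are over factorizations into words of odd length.
\end{lemma}

\begin{proof}
Take the network with nodes $0,\dots,n$, with $t_j=\epsilon_j=(-1)^j$, $x_j=0$,
and $h_j=(-1)^j(r+\eta_j)$, where $\eta_{j-1}+\eta_j=2k_j\Delta$. Let
$C_{j-1,j}=1$ be the only nonzero entries of $C$. Then
$\mathcal R_{ij}(0,0)=q_{k_{i+1}\dots k_j}$ for $i<j$. The entry $U_{ij}$ equals
$-2\mathcal R_{ij}(0,0)$ if $j-i$ is odd and positive, and vanishes otherwise.

Here $YEY^{-1}\sim E+U\lambda^{-1}+(V+H)\lambda^{-2}+\cdots$ has square $I$.
Hence $EU=-UE$ and $EV+VE=-U^2-2EH$. By \eqref{eq:system},
\[
U''=[E,[U,V]]=2U^3+2(UEH+EHU).
\]
For odd $n$ we have $\eta_0+\eta_n=2\iota(\w)\Delta$, and the entry $(0,n)$
gives the first equation. For even $n$, take the entry $(0,n)$ of the last
equation in \eqref{eq:system}.
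\end{proof}

\begin{lemma}\label{lem:hurwitz}
Suppose that the formal series $\tau=\sum_{n\ge1}\gamma^n\tau_n$ is annihilated
by a nonzero differential polynomial over $\mathbb C$. Then there are $n_0$ and
a nonzero linear differential operator $\mathcal L$, whose coefficients are
differential polynomials in $\tau_1,\dots,\tau_{n_0}$, with the following
property. For every $n>n_0$, the function $\mathcal L\tau_n$ is a differential
polynomial in $\tau_1,\dots,\tau_{n-1}$.
\end{lemma}

\begin{proof}
Choose an annihilating polynomial $Q$ of minimal degree, and let
$Q_j=\partial Q/\partial\tau^{(j)}$. By minimality, the series $Q_j[\tau]$ are
not all zero. Let $\gamma^{n_0}$ be the lowest power that occurs in them, and
put $\mathcal L=\sum_j([\gamma^{n_0}]Q_j[\tau])\,\partial_r^j$. For $n>n_0$,
split $\tau=\tau_{<n}+\tau_{\ge n}$ according to the power of $\gamma$. Taylor's
formula gives
\[
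0=Q[\tau_{<n}]+\sum_jQ_j[\tau_{<n}]\,\tau_{\ge n}^{(j)}+O(\gamma^{2n}).
\]
The coefficient of $\gamma^{n+n_0}$ yields the claim.
\end{proof}

We now use Picard--Vessiot theory \cite{vdPS03}. Fix a large integer $k_*$. By
Lemma~\ref{lem:words} and induction, each $q_\w$ satisfies a linear differential
equation over $\mathbb C(r)$. So there is a Picard--Vessiot extension
$\mathbb F$ of $\mathbb C(r)$ that contains all $q_\w$ with $|\w|<2k_*$ and the
full solution spaces $\ker\mathcal L_j$ for $|j|\le k_*$. Let $G$ be its Galois
group. Let $\mathbb E$ be the differential subfield generated by these solution
spaces, and $\mathbb E_k$ the one generated by those with $j\ne k$.

The Airy operator $\mathcal L_j$ has Galois group $SL_2$ and formal solutions
\begin{equation}\label{eq:formal}
y_j^\pm=r^{-1/4}\exp\Bigl(\pm\bigl(\tfrac43r^{3/2}+2j\Delta r^{1/2}\bigr)\Bigr)
\bigl(1+O(r^{-1/2})\bigr).
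\end{equation}
Kolchin's theorem \cite{Kol68}, \cite[Section~1.8]{Kat90} states that finitely
many second order equations with group $SL_2$ have joint Galois group
$\prod SL_2$, provided that no two become isomorphic after a rank one twist. A
twist preserves the difference of the two exponents in \eqref{eq:formal}, and
this difference determines $j$. Hence
\begin{equation}\label{eq:kolchin}
\operatorname{Gal}(\mathbb E/\mathbb C(r))=\prod_{|j|\le k_*}SL_2.
\end{equation}

Let $G_k=\operatorname{Gal}(\mathbb F/\mathbb E_k)$, a normal subgroup of $G$.
Let $N_k$ be the term at which the derived series of its identity component
stabilizes. Then $N_k$ is perfect and normal in $G$. By \eqref{eq:kolchin}, it
acts on $\ker\mathcal L_k$ through all of $SL_2$.

For $k\ge1$, let $\w_k=1010\dots1$ be the alternating word of length $2k-1$. It
is the only word of length at most $2k-1$ that has index $k$.

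\begin{lemma}\label{lem:galois}
Let $2\le k\le k_*$. The group $N_k$ fixes $q_\w$ for every word $\w\ne\w_k$ of
length at most $2k-1$. It does not fix $q_{\w_k}$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on the length. If $N_k$ fixes the
functions of all shorter words, then Lemma~\ref{lem:words} shows that
$\sigma q_\w-q_\w$, for $\sigma\in N_k$, lies in $\mathbb C$ or in
$\ker\mathcal L_j$ with $j=\iota(\w)\ne k$. The group $N_k$ acts trivially on
these spaces. So $\sigma\mapsto\sigma q_\w-q_\w$ is a homomorphism from a
perfect group to an abelian one, and it vanishes.

We prove the second claim by induction on $k$. Suppose that $N_k$ fixes
$q_{\w_k}$. We first construct $z\in\mathbb F$, fixed by $N_k$, such that
\begin{equation}\label{eq:z}
\mathcal L_kz=c\,y\,q_0\,q_1,\qquad c\ne0,\qquad 0\ne y\in\ker\mathcal L_{k-1}.
\end{equation}
For $k=2$, take $z=q_{101}$, $y=q_1$, and $c=8$. For $k\ge3$, the induction
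hypothesis gives $\sigma\in N_{k-1}$ with
$y\coloneqq\sigma q_{\w_{k-1}}-q_{\w_{k-1}}\ne0$. By the first claim,
$\mathcal L_{k-1}y=0$, and $\sigma$ changes only two terms on the right side of
the equation for $q_{\w_k}$. These come from the factorizations
$\w_{k-1}\cdot0\cdot1$ and $1\cdot0\cdot\w_{k-1}$. Hence
$z=\sigma q_{\w_k}-q_{\w_k}$ satisfies \eqref{eq:z} with $c=16$. It is fixed by
$N_k$, since $N_k$ is normal.

The right side of \eqref{eq:z} lies in $\mathbb E_k$. For $\sigma'\in G_k$, the
difference $\sigma'z-z$ is therefore an $N_k$-invariant vector of
$\ker\mathcal L_k$, so it is zero. By the Galois correspondence,
$z\in\mathbb E_k\subset\mathbb E$.

By uniqueness of Picard--Vessiot extensions, $\mathbb E$ embeds into the
differential field
\[
\widehat{\mathbb E}=\mathbb C((r^{-1/4}))\bigl(e^{4r^{3/2}/3},\,e^{2\Delta r^{1/2}}\bigr),
\]
whose constants are $\mathbb C$. Since $SL_2$ is transitive on nonzero vectors,
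\eqref{eq:kolchin} lets us choose the embedding so that $q_0\mapsto y_0^+$,
$q_1\mapsto y_1^-$, and $y\mapsto y_{k-1}^-$. Put
$\vartheta=y_k^+z'-(y_k^+)'z\in\widehat{\mathbb E}$. By \eqref{eq:z} and
\eqref{eq:formal},
\[
\vartheta'=c\,y_k^+y_0^+y_{k-1}^-y_1^-=c\,r^{-1}\bigl(1+O(r^{-1/2})\bigr)
\in\mathbb C((r^{-1/4})),
\]
because the exponentials cancel. The torus $(\mathbb C^\times)^2$ that rescales
the two exponential generators thus changes $\vartheta$ only by constants. A
torus has no nontrivial algebraic homomorphism to $\mathbb C$, so $\vartheta$ is
invariant and lies in $\mathbb C((r^{-1/4}))$. But the derivative of such a
series has no term $r^{-1}$. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Suppose that such a polynomial exists. Then the determinant, as a formal series
in $\gamma$, generates a differential field of finite transcendence degree over
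$\mathbb C$. So Lemma~\ref{lem:hurwitz} applies to \eqref{eq:tau}. The resulting
$\mathcal L$ and $n_0$ do not depend on $k_*$.

Let $2\le k\le k_*$ and $n=2k-1>n_0$. By Lemma~\ref{lem:galois}, there is
$\sigma\in N_k$ that fixes $\tau_1,\dots,\tau_{n-1}$ and for which
\[
\sigma\tau_n-\tau_n=\sigma q_{\w_k}-q_{\w_k}
\]
is a nonzero element of $\ker\mathcal L_k$. Since $\sigma$ fixes both
$\mathcal L\tau_n$ and the coefficients of $\mathcal L$, this element is
annihilated by $\mathcal L$. For different $k$, these elements are
eigenfunctions of $\partial_r^2-4r$ with different eigenvalues, so they are
linearly independent. For large $k_*$ their number exceeds the order of
$\mathcal L$, which is impossible.
\end{proof}

\subsection{The collinearity criterion}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Suppose that the conclusion fails. Then, for some $D$, the identity
$\mathcal W_D[F_f(t,x,\cdot)]\equiv0$ holds on a set of $(t,x)$ of positive
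measure. By \eqref{eq:rescaled} and regularity, $K$ solves $\mathcal W_D$. Take
two edges with $\ell_k\ne\ell_l$. By Proposition~\ref{prop:extract},
$\gamma(M_k+M_l)$ solves $\mathcal W_D$ for all $\gamma$. In the rescaled
variables, \eqref{eq:mirror} reads
\[
M_k=2^{-1/3}e^{a_k(u-v)/2s}
\Ai\Bigl(2^{-1/3}\bigl(u+v+2r-2s\ell_k(x)-a_k^2/2s^2\bigr)\Bigr).
\]

If $a_k=a_l$, take $s=1$. A conjugation and a shift of $r$ turn $M_k+M_l$ into
$\mathsf H_0+\mathsf H_1$, with $\Delta=\ell_k-\ell_l\ne0$.

If $a_k\ne a_l$, choose $x$ with $s(\ell_k(x)-\ell_l(x))=1$, shift $r$ by
$s\ell_k(x)$, and let $s\to+\infty$. Then $M_k+M_l\to\mathsf H_0+\mathsf H_1$,
with $\Delta=1$. The kernels are uniformly $O(e^{-u-v})$ for $r$ in compact
subsets of $\mathbb C$, so the determinants converge with all their derivatives.

In both cases $\mathcal W_D$ annihilates
$\det(I-\gamma(\mathsf H_0+\mathsf H_1))$ for all $\gamma$. This contradicts
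Proposition~\ref{prop:two}.
\end{proof}

\begin{corollary}\label{cor:criterion}
For a polygonal profile, statements \textup{(a), (b), (c)} of
Section~\ref{sub:results} are equivalent.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:yes} gives (a)$\Rightarrow$(b), the implication
(b)$\Rightarrow$(c) is immediate, and Theorem~\ref{thm:no} gives
(c)$\Rightarrow$(a).
\end{proof}

\section{Corners and Brownian profiles}

\begin{lemma}\label{lem:local}
Fix $\beta>0$ and a real point $(t_0,x_0,r_0)$ with $t_0>0$. There is a complex
neighborhood of this point on which the functions $F_f$, for all profiles
$f\le\beta(1+|y|)$, are holomorphic and uniformly bounded. If two such profiles
$f,g$ agree on $[-L,L]$, then $|F_f-F_g|\le Ce^{-cL^3}$ on this neighborhood,
with $C,c>0$ independent of $f,g,L$.
\end{lemma}

\begin{proof}
We use \eqref{eq:MQR} with $y_*=0$, evaluated at $(r+u,r+v)$ with $u,v\ge0$. At
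the hitting time, $\zeta\coloneqq\beta(1+\tau)-B_\tau$ is nonnegative. For
$(t,x,r)$ near the given point, the exponential factor in $\phi(-\tau,B_\tau)$
is at most $\exp(-c\tau^3+C(1+\tau^2+u+\zeta))$. The argument of its Airy factor
is $t^{-1/3}(u+\zeta)+t^{-4/3}\tau^2+O(1+\tau)$. Hence
\[
|\phi(-\tau,B_\tau)|\le C\exp\bigl(-c\tau^3-cu^{3/2}-c\zeta^{3/2}\bigr).
\]
Let $|w|$ be large. If $\tau\le|w|^{1/2}$ and $\zeta\le|w|/4$, then $B$ has
moved by at least $|w|/2$ before time $|w|^{1/2}$. This has probability
$O(e^{-c|w|^{3/2}})$. Therefore
\[
|\phi^{\rm hit}(0,w)|\le C\exp\bigl(-cu^{3/2}-c|w|^{3/2}\bigr),
\]
and the contribution of $\{\tau>L\}$ carries an extra factor $e^{-cL^3}$. After
shrinking the neighborhood, we also have
$|\phi(0,w)|\le C\exp(\frac c2|w|^{3/2}-u)$.

The same bounds hold for $\tilde\phi^{\rm hit}$ and $\tilde\phi$. Thus $K$ is
holomorphic and $O(e^{-u-v})$, and the kernels of $f$ and $g$ differ by
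$O(e^{-cL^3-u-v})$. Hadamard's inequality gives both claims.
\end{proof}

\begin{theorem}\label{thm:general}
The conclusion of Theorem~\ref{thm:no} holds for the following profiles:
\begin{enumerate}
\item[\textup{(i)}] every admissible $f$ that is continuous at some point and
affine on a left and a right neighborhood of it, with different slopes;
\item[\textup{(ii)}] almost every path $f$ of a two-sided Brownian motion.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the conclusion fails for $f$. By Lemma~\ref{lem:local}, $F_f$ is
real-analytic, so some $\mathcal W_D$ annihilates $F_f(t,x,\cdot)$ for all
$(t,x)$. By \eqref{eq:scaling}, the same holds for every $f_s$. We deduce it for
a polygonal profile $g$ that is not collinear, contradicting
Theorem~\ref{thm:no}.

(i) Translate the corner to the origin. Let $g$ be the profile made of two rays
that agrees with $f$ on some $[-\delta,\delta]$. Both profiles are at most
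$\beta|y|$ for some $\beta$, and so are $f_s,g_s$ for $s\ge1$. The latter agree
on $[-\delta s^2,\delta s^2]$. By Lemma~\ref{lem:local} and Cauchy's estimate,
\[
\mathcal W_D[F_{g_s}(1,x,\cdot)](r)=O(e^{-cs^6}),\qquad s\to+\infty,
\]
for fixed $x$ and $r$. The left side is an entire function of $1/s$, because $s$
enters \eqref{eq:K2} only through the factors $e^{\pm a_kw/s}$ in the
reflections. So it vanishes for all $s$. By \eqref{eq:scaling}, $\mathcal W_D$
annihilates $F_g(t,x,\cdot)$ for all $(t,x)$.

(ii) Let $g$ be a nonzero continuous piecewise linear function with $g(0)=0$
that vanishes outside a compact set. It belongs to the Cameron--Martin space,
hence to the support of the Wiener measure for the norm
$\sup_y|g(y)|/(1+|y|)$. The scaling flow $f\mapsto f_s$ is ergodic. So for
almost every $f$ there is a sequence $s_j$ with $f_{s_j}\to g$ in this norm.

Let $g^L$ equal $g$ on $[-L,L]$ and $-\infty$ elsewhere, and define
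$f_{s_j}^L$ in the same way. For fixed $L,\varepsilon$ and large $j$,
monotonicity gives
\[
F_{g^L}(t,x,r-\varepsilon)\le F_{f_{s_j}^L}(t,x,r)\le F_{g^L}(t,x,r+\varepsilon).
\]
With Lemma~\ref{lem:local}, this shows that $F_{f_{s_j}}\to F_g$ pointwise. By
Vitali's theorem the derivatives converge as well, so $\mathcal W_D$ annihilates
$F_g(t,x,\cdot)$.
\end{proof}

\begin{remark}
Part (ii) concerns a fixed path. Averaging over the stationary Brownian profile
gives the Baik--Rains distribution, which does have a Painlev\'e formula
\cite{BR00}. We do not know whether the exceptional null set of $(t,x)$ in
Theorems~\ref{thm:no} and~\ref{thm:general} is empty. Our method also does not
decide the case of smooth curved profiles.
\end{remark}

\appendix
\section{Closure for tilted Toeplitz minors with rational tilts}

Let $\varphi$ be holomorphic and nonzero in an annulus around the unit circle,
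and let the tilts be rational, with no poles on the circle. Suppose that they
depend holomorphically on finitely many parameters, with differential $\dd$, and
that $\partial_z\log\varphi$ and $\dd\log\varphi$ are rational in $z$. This
includes the flows $\varphi\mapsto\varphi\exp(\sum t_j(z^j+z^{-j}))$ of
\cite[Section~5]{Pet26}. Write
\[
z^{j-1}\xi_j=p_j/q,\qquad z^{-i}\theta_i=\tilde p_i/\tilde q,\qquad
\deg p_j<N+k,\qquad\deg\tilde p_i<N+l,
\]
with polynomials $p_j,\tilde p_i,q,\tilde q$ holomorphic in the parameters, with
$q\tilde q\ne0$ on the circle, and with $k,l\ge1$. If the $\xi_j$ and $\theta_i$
are polynomials of degree at most $d$ in $z$ and $z^{-1}$, respectively, we can
take $k=l=d$. With $\psi=\varphi/(q\tilde q)$, the minor \eqref{eq:minor} is
\[
D=\det\Bigl[\oint\tilde p_i\,p_j\,\psi\,\frac{dz}{2\pi i}\Bigr]_{i,j=1}^N.
\]

We work near a parameter value where $D\ne0$. Complete the $p_j$ to a basis of
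the polynomials of degree less than $N+k$, with determinant $1$ relative to the
monomials. The coordinates along the $k$ added vectors have the form
$p\mapsto\oint p\,\alpha_a\,\frac{dz}{2\pi i}$, with nonzero Laurent polynomials
$\alpha_1,\dots,\alpha_k$. Define $\beta_1,\dots,\beta_l$ from the $\tilde p_i$
in the same way. Put
\[
W=\begin{pmatrix}\psi&\beta^\top\\ \alpha&0\end{pmatrix},\qquad
\Lambda=\diag(\Lambda_1,\Lambda_2)
=\diag\bigl(\psi,\alpha_1,\dots,\alpha_k;\ 1,\psi/\beta_1,\dots,\psi/\beta_l\bigr).
\]
Let $\mathbf m=(N+l,1,\dots,1)\in\mathbb Z^{1+k}$ and
$\mathbf n=(N+k,1,\dots,1)\in\mathbb Z^{1+l}$. We move the circle slightly so
that it avoids the zeros of $\alpha_a$ and $\beta_b$. Consider on it the
Riemann--Hilbert problem of size $2+k+l$,
\begin{equation}\label{eq:RHP}
Y_+=Y_-\begin{pmatrix}I&W\\0&I\end{pmatrix},\qquad
Y(z)=\bigl(I+O(z^{-1})\bigr)z^{\diag(\mathbf m,-\mathbf n)},\quad z\to\infty,
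\end{equation}
where $+$ denotes the inner side.

\begin{theorem}\label{thm:toeplitz}
Under these assumptions, \eqref{eq:RHP} has a unique solution. For
$\Psi=Y\Lambda$, the matrices $(\partial_z\Psi)\Psi^{-1}$ and
$(\dd\Psi)\Psi^{-1}$ are rational in $z$, so the deformation is isomonodromic.
Moreover,
\begin{equation}\label{eq:JMU}
\dd\log D=-\sum_{c\in\mathbb P^1}\Res_{z=c}
\tr\bigl(Y^{-1}\partial_zY\;\dd\log\Lambda\bigr)\,dz.
\end{equation}
\end{theorem}

\begin{proof}
Consider the form $\oint g^\top Wh\,\frac{dz}{2\pi i}$ on vector polynomials
with $\deg g_a<m_a$ and $\deg h_b<n_b$. In the completed bases, its matrix is
\[
\begin{pmatrix}\mathbf D&*&0\\ *&*&I_l\\0&I_k&0\end{pmatrix},
\qquad\det\mathbf D=D.
\]
So its Gram matrix $\mathcal B$ in the monomial bases has determinant $\pm D$.
Each row of a solution of \eqref{eq:RHP} consists of a vector polynomial
$g^\top$ and the Cauchy transform of $g^\top W$. The conditions at infinity form
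a linear system with matrix $\mathcal B$. This proves existence and uniqueness,
and $\det Y=1$ by Liouville's theorem.

The matrix $\Lambda_1^{-1}W\Lambda_2$ has entries $0$ and $1$. Hence the jump of
$\Psi$ is constant, and its logarithmic derivatives have no jump. They are
rational because those of $\Lambda$ are.

Put $\mathcal K(z,z')=[Y^{-1}(z)Y(z')]_{21}/(z'-z)$. Its entry $(b,a)$ is a
polynomial of degree less than $n_b$ in $z$ and less than $m_a$ in $z'$. For $h$
as above and $z$ inside the circle,
\[
\oint\mathcal K(z,z')W(z')h(z')\frac{dz'}{2\pi i}
=\oint\frac{[Y^{-1}(z)(Y_+-Y_-)(z')]_{22}\,h(z')}{z'-z}\frac{dz'}{2\pi i}=h(z),
\]
since the term with $Y_-$ is $O(z'^{-2})$ at infinity. Thus the coefficients of
$\mathcal K$ form the matrix $\mathcal B^{-1}$. With $Z=Y^{-1}\partial_zY$, we
get
\[
\dd\log D=\oint\tr(Z_{21}\,\dd W)\frac{dz}{2\pi i}.
\]
Now $\dd W=(\dd\log\Lambda_1)W-W\,\dd\log\Lambda_2$, and the diagonal blocks of
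$Z_+-Z_-$ are $-WZ_{21}$ and $Z_{21}W$. Therefore
$\tr(Z_{21}\dd W)=-\tr((Z_+-Z_-)\,\dd\log\Lambda)$. The residue theorem gives
\eqref{eq:JMU}.
\end{proof}

\begin{remark}
Away from collisions of singular points, split $\log\Lambda=T_c+\Theta_c$ near
each singular point $c$ into its singular and holomorphic parts. The
Jimbo--Miwa--Ueno formula \cite{JMU81} defines the tau function by
$\dd\log\tau=-\sum_c\Res_c\tr(\widehat Y_c^{-1}\partial_z\widehat Y_c\,\dd T_c)\,dz$.
Here $\widehat Y_c=Ye^{\Theta_c}$, with the power of $z$ in \eqref{eq:RHP}
removed at $c=\infty$. Comparing with \eqref{eq:JMU} gives
\[
\dd\log\frac D\tau=\sum_c\Res_{z=c}\tr(\partial_z\Theta_c\,\dd T_c)\,dz
-\Res_{z=\infty}\tr\bigl(\diag(\mathbf m,-\mathbf n)\,\dd\log\Lambda\bigr)\frac{dz}z,
\]
which involves only the explicit matrix $\Lambda$. The oblique Fredholm tau
function of \cite{Pet26} is $D$ divided by the Szeg\H{o} constant and by the
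$N$-th power of the geometric mean of $\varphi$. This proves the closure
conjecture of \cite[Section~5.3]{Pet26} for the deformations considered here.
\end{remark}

\end{document}
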